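# The exact error of White's method for average reward Markov games

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Tanaka and Wakuta [9] carried the successive approximations of White [10] over to zero-sum Markov games with long-run average reward on compact metric spaces. They assume that a state $s_0$ is occupied after $m$ steps with probability at least $\alpha$, whatever the initial state and the Markov policies. Their proof bounds the errors of the $n$th approximations $v_n$ and $d_n$, to the relative value function and to the value, by a multiple of $(1-\alpha)^{n/m}$.

We determine how far this estimate can be improved under the same assumption, with $0<\alpha<1$ and rewards in $[0,1]$. Let $p_k$ be the infimum over policies of the $k$-step transition probability from $s_0$ to itself.

* Theorem 1 gives the exact worst-case error of $v_n$, for every $n$, in terms of $\alpha$ and $p_0,\dots,p_{m-1}$. It follows that $m$ can be replaced in the exponent by $p_0+\dots+p_{m-1}$, which may be as small as $1$. The old rate can occur only if $m=1$ or $s_0$ is absorbing.
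* Theorem 2 concerns $d_n$ when only $m$ and $\alpha$ are prescribed. The worst error is $(1-\alpha)^{n+1}$ for $m=1$, but has the exact order $n^{-1}(1-\alpha)^{n/m}$ for every $m\ge2$. The ratio of our upper and lower asymptotic constants tends to $1$ as $\alpha\to0$.
* Theorem 3 shows that the lower bounds, halved, hold for all methods that see the game only through equally many evaluations of the one-stage operator. Here the state and action spaces may grow with $n$.

The rate $(1-\alpha)^{n/m}$ is Doeblin's. It is also what the theory of multi-step span contractions [4], [8, Section 8.5] yields under this assumption; that theory was applied to damped iterations for finite games in [1]. Our upper bound combines two classical ideas, coupling at an atom and renewal generating functions. The latter underlie the quantitative forms of Kendall's theorem [2], [3], which concern one Markov chain and start from a geometric moment of the return time. As far as we know, Theorems 1 and 2 are new even for one Markov chain when $m\ge2$. Lower bounds for iterations confined to a linear span were obtained for discounted problems in [5], and for average reward problems without a prescribed $\alpha$ in [6]. Like those papers we use long paths of states. The idea of hiding a path so that it is revealed one step at a time comes from oracle lower bounds in optimization [7].

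## 2. Preliminaries

Throughout, a *game* satisfies the following conditions: (1) the state space $S$ and the action spaces $A$, $B$ are compact metric spaces; (2) the reward $r(s,a,b)$ is continuous and normalized so that $0\le r\le1$; (3) the transition law $q(\cdot|s,a,b)$ is weakly continuous.

Let $P_A$, $P_B$ be the spaces of probability measures on $A$, $B$, and extend $r$ and $q$ to mixed actions by integration. For $x\in C(S)$ put

$$Tx(s)=\max_{\mu\in P_A}\min_{\lambda\in P_B}\Big\{r(s,\mu,\lambda)+\int x(s')\,dq(s'|s,\mu,\lambda)\Big\}.$$

By [9, Lemmas 1 and 2], $T$ maps $C(S)$ into itself. Clearly $T(x+c)=Tx+c$ for constants $c$. A state $s_0$ being fixed, the equation to be solved is

$$d+h=Th,\qquad h\in C(S),\quad h(s_0)=0. \tag{2.1}$$

We write $\|x\|$ for the supremum norm and $\operatorname{sp}(x)=\max x-\min x$. By a *kernel* we mean a transition probability $Q(s,\cdot)=q(\cdot|s,\mu(s),\lambda(s))$ with Borel maps $\mu:S\to P_A$ and $\lambda:S\to P_B$. Sequences of kernels correspond to pairs of Markov policies.

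**LEMMA 1.** *For $x,y\in C(S)$ there is a kernel $Q$ with $Tx-Ty=Q(x-y)$.*

PROOF. The function $F(s,\mu,\lambda)=\int(x-y)\,dq(\cdot|s,\mu,\lambda)$ is continuous. The number $(Tx-Ty)(s)$ lies between the minimum and the maximum of $F(s,\cdot,\cdot)$ on the connected compact space $P_A\times P_B$. Hence the continuous function $|F(s,\mu,\lambda)-(Tx-Ty)(s)|$ has minimum zero for each $s$. A continuous function on a product of compact metric spaces admits a Borel choice of minimizers in the second variable [9, Lemma 3], and this choice gives $Q$. ∎

Let $\varphi_0$ be the indicator of $\{s_0\}$, and define

$$\varphi_{k+1}(s)=\inf_{a,b}\int\varphi_k\,dq(\cdot|s,a,b),\qquad p_k=\varphi_k(s_0).$$

**LEMMA 2.** *Each $\varphi_k$ is upper semicontinuous, $\varphi_{k+1}\le Q\varphi_k$ for every kernel $Q$, and*

$$\varphi_k(s)=\inf_{Q_1,\dots,Q_k}Q_1\cdots Q_k(s,\{s_0\}). \tag{2.2}$$

PROOF. If $\varphi_k$ is upper semicontinuous, then so is $\int\varphi_k\,dq(\cdot|s,a,b)$ by (3), and hence so is $\varphi_{k+1}$. The inequality $\varphi_{k+1}\le Q\varphi_k$ is immediate and gives "$\le$" in (2.2).

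For $\eta>0$, the pairs $(a,b)$ with $\int\varphi_k\,dq(\cdot|s,a,b)<\varphi_{k+1}(s)+\eta$ form a nonempty open set. Choosing the first such pair in a fixed dense sequence defines a kernel with $Q\varphi_k\le\varphi_{k+1}+\eta$. Composing these kernels gives "$\ge$". ∎

**LEMMA 3.** *Let $Q_1,Q_2,\dots$ be kernels, and let $\sigma_0,\sigma_1,\dots$ be finite nonnegative measures with $\sigma_i=\sigma_{i-1}Q_i-g_i\delta_{s_0}$ for some numbers $g_i$. Then, for $t\ge0$ and $k\ge1$,*

$$\int\varphi_k\,d\sigma_t\le\sum_{j=1}^k g_{t+j}\,p_{k-j}+\sigma_{t+k}(\{s_0\}).$$

PROOF. By Lemma 2,
$$\int\varphi_{j+1}\,d\sigma_{i-1}\le\int Q_i\varphi_j\,d\sigma_{i-1}=\int\varphi_j\,d\sigma_i+g_ip_j .$$
Apply this $k$ times. ∎

All our examples use the following construction. Given $\theta_0,\theta_1,\ldots\in[0,1]$, put $t_j=(2^{-j},\theta_j,\theta_{j+1},\dots)$, and let $K$ be the closure of $\{t_0,t_1,\dots\}$ in $[0,1]^{\mathbb N}$. From $(c,\omega_0,\omega_1,\dots)\in K$, regardless of the actions, the system moves to $s_0$ with probability $\omega_0$, and otherwise to $(c/2,\omega_1,\omega_2,\dots)\in K$. In particular it moves from $t_j$ to $s_0$ with probability $\theta_j$, and otherwise to $t_{j+1}$.

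We call $K$ the *line with exit probabilities* $(\theta_j)$. It is compact, its transition law is weakly continuous, and the points $t_j$ are isolated. Thus the indicator of $K_N=K\setminus\{t_0,\dots,t_{N-1}\}$ is continuous.

## 3. The exact error of the successive approximations

We keep the assumption of [9], where $m$ is written $u+1$. The case $\alpha=1$, in which the method terminates, is left aside.

**ASSUMPTION.** For an integer $m\ge1$ and a number $0<\alpha<1$, we have $Q_1\cdots Q_m(s,\{s_0\})\ge\alpha$ for all $s\in S$ and all kernels $Q_1,\dots,Q_m$.

By Lemma 2 this says that $\varphi_m\ge\alpha$. The approximations are

$$v_{-1}=0,\qquad d_n=Tv_{n-1}(s_0),\qquad v_n=Tv_{n-1}-d_n\quad(n\ge0).$$

They agree with those of [9] for $n\ge2$; we have merely normalized $v_0$ as well. With $Z_n=T^{n+1}0-T^n0$, we have

$$d_n=Z_n(s_0),\qquad v_n-v_{n-1}=Z_n-Z_n(s_0). \tag{3.1}$$

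Define numbers $E_n$ by

$$U(z)=\sum_{k=0}^{m-1}p_kz^k,\qquad D(z)=(1-z)U(z)+\alpha z^m,\qquad E(z)=\sum_{n\ge0}E_nz^n=\frac{U(z)}{D(z)} .$$

**THEOREM 1.** *Consider a game satisfying the Assumption.*

(i) *For all $x,y\in C(S)$ and $n\ge0$,*

$$\operatorname{sp}(T^nx-T^ny)\le E_n\operatorname{sp}(x-y). \tag{3.2}$$

*Equation (2.1) has a unique solution $(d,h)$, we have $d_n\to d$, and*

$$\|v_n-h\|\le\sum_{k>n}E_k. \tag{3.3}$$

(ii) *There is a game satisfying the Assumption, with the same $m,\alpha,p_0,\dots,p_{m-1}$, in which (3.3), and (3.2) with $x=T0$ and $y=0$, are equalities for all $n$ simultaneously.*

PROOF. We first show that the formal power series $1/D$ has nonnegative coefficients. Fix one kernel and start the corresponding chain at $s_0$. Let $f_j$ be the probability of a first return at time $j$, and $H_t$ the probability of no return up to time $t$. Their generating functions satisfy $(1-z)H(z)=1-f(z)$.

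Apply Lemma 3 with $\sigma_0=\delta_{s_0}$, removing at each step all the mass that arrives at $s_0$. This gives

$$p_k\le\sum_{j=1}^kf_jp_{k-j}\quad(1\le k<m),\qquad \alpha H_t\le\sum_{j=1}^mf_{t+j}\,p_{m-j}\quad(t\ge0).$$

These inequalities say that

$$DH=U(1-f)+\alpha z^mH=1-J,$$

where $J$ has nonnegative coefficients and $J(0)=0$. Therefore $1/D=H(1+J+J^2+\cdots)$ has nonnegative coefficients.

In particular $E_n\ge0$. Put $c_i=E_{i-1}-E_i$ for $i\ge1$. Since $(1-z)E=1-\alpha z^m/D$, we have $E_0=1$, $c_i\ge0$, and $c_i=0$ for $i<m$. Comparing the coefficients of $z^{t+m}$ in $DE=U$ yields

$$\alpha E_t=\sum_{j=1}^mc_{t+j}\,p_{m-j}\qquad(t\ge0). \tag{3.4}$$

As $p_k\le1$, the right side is at most $E_t-E_{t+m}$. Hence

$$E_n\le(1-\alpha)^{\lfloor n/m\rfloor}. \tag{3.5}$$

Now take kernels $Q_1,Q_2,\dots$ and states $s,s'$. Starting from $\sigma_0=\delta_s$ and $\sigma'_0=\delta_{s'}$, define

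$$g_i=\min\{\sigma_{i-1}Q_i(\{s_0\}),\ \sigma'_{i-1}Q_i(\{s_0\})\},$$
$$\sigma_i=\sigma_{i-1}Q_i-g_i\delta_{s_0},\qquad \sigma'_i=\sigma'_{i-1}Q_i-g_i\delta_{s_0}.$$

The measures $\sigma_n$, $\sigma'_n$ are nonnegative and have the same mass $G_n=1-g_1-\dots-g_n$. Their difference is $(\delta_s-\delta_{s'})Q_1\cdots Q_n$. Thus, for $x\in C(S)$,

$$|Q_1\cdots Q_nx(s)-Q_1\cdots Q_nx(s')|\le G_n\operatorname{sp}(x). \tag{3.6}$$

For each $t\ge0$, one of $\sigma_{t+m}$ and $\sigma'_{t+m}$ has no mass at $s_0$. Lemma 3, applied to the corresponding sequence, gives

$$\alpha G_t\le\sum_{j=1}^mg_{t+j}\,p_{m-j}.$$

In terms of generating functions, every coefficient of $DG=U(1-g)+\alpha z^mG$ is therefore at most the corresponding coefficient of $U$. Multiplication by $1/D$ preserves this relation, so $G_n\le E_n$. Together with (3.6) and Lemma 1, this proves (3.2).

Since $0\le T0\le1$, we obtain $\operatorname{sp}(Z_n)\le E_n$, and then $\|v_n-v_{n-1}\|\le E_n$ by (3.1). By (3.5), $v_n$ converges uniformly to a function $h$ satisfying (3.3). Passing to the limit in the iteration gives $d_n\to d=Th(s_0)$ and (2.1). Uniqueness follows from (3.2). This proves (i).

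For (ii), note that $D$ is not constant, because $D(0)=1$ and $D(1)=\alpha$. Moreover $U$ and $D$ have no common zero. Hence $E$ has a pole and is not a polynomial. As $E_n$ is nonnegative and nonincreasing, all $E_n$ are positive.

Adjoin to the given game, as a disjoint set, the line $K$ with exit probabilities $\theta_j=c_{j+1}/E_j$. The set $S$ is never left, so the numbers $p_k$ and the values of $\varphi_m$ on $S$ are unchanged. From $t_j$, the first arrival at $s_0$ occurs at time $i$ with probability $c_{j+i}/E_j$. By (3.4),

$$\varphi_m(t_j)=\frac1{E_j}\sum_{i=1}^mc_{j+i}\,p_{m-i}=\alpha .$$

On $K$ the function $\varphi_m$ is a polynomial in $\omega_0,\dots,\omega_{m-1}$, so it equals $\alpha$ on all of $K$. Thus the Assumption holds.

Replace the reward by the indicator of $K$. Then $T^n0$ vanishes on $S$, and $T^n0(t_0)=E_0+\dots+E_{n-1}$. Consequently

$$\operatorname{sp}(T0)=1,\qquad Z_n(t_0)-Z_n(s_0)=E_n,\qquad h(t_0)-v_n(t_0)=\sum_{k>n}E_k,$$

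which proves (ii). ∎

Put $\Lambda=p_0+\dots+p_{m-1}$, so that $1\le\Lambda\le m$. For an uncontrolled chain started at $s_0$, this is the expected number of visits to $s_0$ before time $m$.

**COROLLARY.** *Under the Assumption,*

$$\|v_n-h\|\le\frac\Lambda\alpha(1-\alpha)^{\lfloor(n+1)/\Lambda\rfloor}\quad(n\ge0),\qquad E_n\le(1-\alpha)^{\lfloor(n-m+1)/\Lambda\rfloor}\quad(n\ge m-1). \tag{3.7}$$

*The worst-case rate $\rho=\limsup E_n^{1/n}$ is the largest root in $(0,1)$ of*

$$(1-\rho)(\rho^{m-1}+p_1\rho^{m-2}+\dots+p_{m-1})=\alpha. \tag{3.8}$$

*It is strictly less than $(1-\alpha)^{1/m}$, unless $m=1$ or $s_0$ is absorbing under all actions.*

PROOF. For real $t\ge0$ let $R(t)=\int_t^\infty E_{\lfloor u\rfloor}\,du$. Then $R(0)=E(1)=\Lambda/\alpha$. By (3.4),

$$\alpha R(t)=\sum_{i\ge m}c_iI_i(t),\qquad I_i(t)=\int_{[i-m,\,i)\cap[t,\infty)}p_{\lfloor u\rfloor+m-i}\,du .$$

Since $I_i(t)\le\min\{\Lambda,(i-t)^+\}$, it follows that

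$$\alpha R(t)\le\int_t^{t+\Lambda}\sum_{i>u}c_i\,du=R(t)-R(t+\Lambda).$$

Hence $R(t)\le(\Lambda/\alpha)(1-\alpha)^{\lfloor t/\Lambda\rfloor}$. Taking $t=n+1$ gives the first bound in (3.7). For $t=n-m+1$ we have $I_i(t)=\Lambda$ whenever $i>n$. Thus $\alpha R(t)\ge\Lambda E_n$, which gives the second.

The poles of $E$ are the zeros of $D$. Its radius of convergence is finite, and exceeds $1$ by (3.5). By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. So $1/\rho$ is the least positive zero of $D$, which is the assertion about (3.8). Finally, if $m\ge2$ and $p_1<1$, then (3.8) gives $\alpha<1-\rho^m$. ∎

For example, consider the two-state chain that leaves $s_0$ with probability $1$ and returns with probability $1/2$ at each step. It has $m=2$, $\alpha=1/4$ and $p_1=0$. For every game with these data, the factor $(3/4)^{\lfloor n/2\rfloor}$ is replaced by $E_n=(n+1)2^{-n}$.

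If the given game is finite, the rate $\rho$ is also attained by a finite game. In place of $K$, adjoin one state, which is kept with probability $\rho$ and otherwise left for $s_0$. The Assumption holds there by (3.8).

## 4. The error in the value of the game

When $s_0$ is absorbing, $d_n=d$ for all $n$. Thus, for $m\ge2$, the games that allow the slowest convergence of $v_n$ produce no error in the value. The next theorem measures this conflict.

Let $\Delta_n$ be the supremum of $|d_n-d|$ over all games satisfying the Assumption with given $m$ and $\alpha$, and put $\ell=-\log(1-\alpha)$.

**THEOREM 2.** *If $m=1$, then $\Delta_n=(1-\alpha)^{n+1}$. If $m\ge2$, then*

$$(1-\alpha)\kappa\le\liminf_{n\to\infty}\frac{n\Delta_n}{(1-\alpha)^{n/m}}\le\limsup_{n\to\infty}\frac{n\Delta_n}{(1-\alpha)^{n/m}}\le\frac{\kappa}{(1-\alpha)^3},\qquad \kappa=\frac{2m^2}{e(m-1)\ell^2}. \tag{4.1}$$

*If $m\ge2$ and $\alpha\le1/2$, then for every $n\ge0$,*

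$$\frac1{12}\,\frac{(1-\alpha)^{n/m}}{1+\alpha^2n/m}\le\Delta_n\le16\,\frac{(1-\alpha)^{n/m}}{1+\alpha^2n/m}. \tag{4.2}$$

*The lower bounds hold already for uncontrolled chains with $n+2$ states.*

PROOF. We begin with the upper bounds. By Lemma 1, $Z_{n+k}=Q_1\cdots Q_kZ_n$ for suitable kernels. From (2.2) and (3.1) we obtain

$$|d_{n+k}-d_n|\le(1-p_k)\operatorname{sp}(Z_n)\le(1-p_k)E_n. \tag{4.3}$$

If $m=1$, then $p_k\ge\alpha$ and $E_n=(1-\alpha)^n$, so $\Delta_n\le(1-\alpha)^{n+1}$.

Let $m\ge2$ and put $\gamma=1-\Lambda/m$. Conditioning on the state at time $k$, and using $p_m\ge\alpha$, we get $p_{k+m}\ge p_kp_m+(1-p_k)\alpha$. Hence

$$1-p_{k+m}\le(1-p_m)+(1-\alpha)(1-p_k),$$

and by induction $1-p_{jm}\le(1-p_m)/\alpha$ for all $j$.

Next, $p_m\ge p_jp_{m-j}$ implies $1-p_m\le(1-p_j)+(1-p_{m-j})$. Summing over $1\le j\le m-1$ gives $(m-1)(1-p_m)\le2m\gamma$. Letting $k$ tend to infinity through multiples of $m$ in (4.3), we find

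$$|d_n-d|\le\frac{2m\gamma}{(m-1)\alpha}\,E_n .$$

For $n\ge m$ put $\nu=(n-m+1)/m>0$. Since $1/\Lambda\ge(1+\gamma)/m$, (3.7) gives

$$E_n\le(1-\alpha)^{(1+\gamma)\nu-1}\le(1-\alpha)^{n/m-2}e^{-\ell\nu\gamma}.$$

As $\gamma e^{-\ell\nu\gamma}\le1/(e\ell\nu)$, we conclude that

$$\Delta_n\le\frac{2m^2}{e(m-1)\alpha\ell(1-\alpha)^2}\cdot\frac{(1-\alpha)^{n/m}}{n-m+1}\qquad(n\ge m). \tag{4.4}$$

The upper bound in (4.1) follows because $\alpha\ge(1-\alpha)\ell$.

Suppose that $\alpha\le1/2$, and write $X=\alpha^2n/m$. If $X\le1$, then (4.3) and (3.5) give $\Delta_n\le2(1-\alpha)^{n/m}$. If $X>1$, then $n>4m$, so $n-m+1\ge3n/4$. Using $\ell\ge\alpha$ in (4.4), we get

$$\frac{\Delta_n}{(1-\alpha)^{n/m}}\le\frac{64}{3eX}<\frac{16}{1+X}.$$

This proves the upper bound in (4.2).

We turn to the lower bounds. For $0<y<1-\alpha$ put

$$\beta=\Big(1-\frac\alpha{1-y}\Big)^{1/m},\qquad w(y)=y+(1-y)\beta .$$

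Let the whole state space be the line $K$, with $s_0=t_0$ and exit probabilities

$$\theta_0=1-y(1-\beta),\qquad\theta_j=(1-y)(1-\beta)=1-w(y)\quad(j\ge1).$$

The indicator of being away from $s_0$ is a two-state Markov chain with stationary law $(1-y,y)$ and second eigenvalue $\beta$. The probability of being at $s_0$ after $m$ steps is $1-y+y\beta^m>\alpha$ from $s_0$, and $(1-y)(1-\beta^m)=\alpha$ from any other state. So the Assumption holds.

Take the indicator of $K_{n+1}$ as the reward. This set cannot be reached from $s_0$ in $n$ steps, so $d_n=0$. The stationary mass of $t_j$ is $y(1-w)w^{j-1}$ for $j\ge1$, so $d=yw^n$. Hence

$$\Delta_n\ge y\,w(y)^n. \tag{4.5}$$

Merging $K_{n+1}$ into one state changes nothing and leaves $n+2$ states.

If $m=1$, then $w=1-\alpha$, and we let $y\uparrow1-\alpha$. If $m\ge2$, differentiation at $y=0$ gives $\log w(y)=-\ell/m-\zeta y+O(y^2)$, where

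$$\zeta=\frac{e^\ell-1}m-(e^{\ell/m}-1)=\sum_{k\ge2}\frac{\ell^k}{k!}\Big(\frac1m-\frac1{m^k}\Big)>0 .$$

Since $1-m^{1-k}\le(k-1)(1-1/m)$, we have

$$\zeta\le\frac{m-1}{m^2}\sum_{k\ge2}\frac{(k-1)\ell^k}{k!}\le\frac{(m-1)\ell^2e^\ell}{2m^2}.$$

For large $n$ choose $y=1/(\zeta n)$. Then $n(1-\alpha)^{-n/m}yw(y)^n$ tends to $1/(e\zeta)\ge(1-\alpha)\kappa$. This proves (4.1).

Finally let $\alpha\le1/2$ and $y\le1/6$. The weighted inequality of the arithmetic and geometric means gives

$$w(y)\ge\beta^{1-y}=e^{-\psi(y)/m},\qquad\psi(y)=-(1-y)\log\Big(1-\frac\alpha{1-y}\Big).$$

Here $\psi(0)=\ell$. With $\tau=\alpha/(1-y)\le6\alpha/5\le3/5$,

$$\psi'(y)=\log(1-\tau)+\frac\tau{1-\tau}\le\frac{\tau^2}{1-\tau}\le\frac{18}5\alpha^2 .$$

For $y=1/(6(1+X))$ it follows that $w(y)^n\ge e^{-3/5}(1-\alpha)^{n/m}\ge\frac12(1-\alpha)^{n/m}$. Now (4.5) gives the lower bound in (4.2). ∎

## 5. Other methods of approximation

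It remains to ask whether relaxation, extrapolation or any other use of $T$ could do better. A *method with $N$ evaluations* is given $S,A,B,s_0,m,\alpha$. It chooses $x_1,\dots,x_N\in C(S)$ in turn, receives the whole function $Tx_i$ after each choice, and returns an estimate $(\hat d,\hat h)$. Each choice, and the estimate, may be any measurable function of the earlier answers and a random seed. The pair $(d_n,v_n)$ uses $n+1$ evaluations.

**THEOREM 3.** *Let $n\ge0$ and $\eta>0$.*

(i) *Given a game satisfying the Assumption, there is a finite family of such games, with the same $m,\alpha,p_0,\dots,p_{m-1}$, such that every method with $n+1$ evaluations has, on some member,*

$$\mathbb E\|\hat h-h\|\ge\Big(\frac12-\eta\Big)\sum_{k>n}E_k .$$

(ii) *Given $m$, $\alpha$ and $0<y<1-\alpha$, there is a finite family of games satisfying the Assumption such that every method with $n+1$ evaluations has, on some member,*

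$$\mathbb E|\hat d-d|\ge\Big(\frac12-\eta\Big)\,y\,w(y)^n .$$

*In particular, the lower bounds of Theorem 2, halved, hold for the worst-case expected error of every such method.*

PROOF. Put $N=n+1$. In case (i), start from the game of Theorem 1(ii) and put $L=\sum_{k\ge N}E_k$. In case (ii), start from the line used for (4.5) and put $L=yw(y)^n$. Fix an integer $M>N^2$ and a set $I$ of $M^2$ labels.

For $\xi=(\xi_1,\dots,\xi_N)\in I^N$ and $\iota\in\{0,1\}$ we define a game as follows. Replace $K\setminus\{t_0\}$ by $(K\setminus\{t_0\})\times I$. The first coordinate moves as before, independently of the labels. In addition to his former action, player I chooses either an $M$-element subset of $I$ or a symbol $*$. This choice acts only on the labels, by these rules.

* On a move from $t_j$ to $t_{j+1}$ with $j<N$, the new label is drawn uniformly from the chosen subset. On moves within $K_N$ the label is kept.
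* The symbol $*$ acts like one fixed subset, with the following exceptions, called *shortcuts*. At $(t_j,\xi_j)$, $1\le j<N$, it produces the label $\xi_{j+1}$. If $\iota=1$, then at $t_0$ it produces $\xi_1$.

The reward is the indicator of $K_N\times\{\xi_N\}$. All these games have the same state and action spaces and satisfy (1)–(3). The labels do not affect visits to $s_0$, so the Assumption and the numbers $p_k$ are preserved.

Let $\chi$ be the largest probability with which player I can obtain the label $\xi_N$, given that a passage along the line from $t_0$ reaches $t_N$. If $\iota=1$, then $\chi=1$. If $\iota=0$, one of at most $N$ uniform draws must produce the label $\xi_j$ of its level, so $\chi\le N/M$.

The largest expected reward of a passage is $\chi$ times its expected time in $K_N$. In case (i) this gives $h(t_0)=\chi L$. In case (ii) the mean length of a passage does not depend on the policy, and dividing by it gives $d=\chi L$. In both cases, for each $\xi$, the quantities to be estimated for $\iota=0$ and $\iota=1$ differ by at least $(1-N/M)L$.

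Let $\bar x_j$ be the mean of the $M$ largest values of $x(t_j,\cdot)$, with ties broken by a fixed order of $I$. At a state with first coordinate $t_j$, $j<N$,

$$Tx=\theta_jx(s_0)+(1-\theta_j)\bar x_{j+1},$$

except that at the origin of a shortcut $\bar x_{j+1}$ is replaced by $\max\{\bar x_{j+1},x(t_{j+1},\xi_{j+1})\}$. A shortcut can therefore affect $Tx$ only if $\xi_{j+1}$ is one of those $M$ labels.

Let $T_i$ be the operator obtained by removing the shortcuts that start at levels $j\le N-i$. It depends only on $\xi_{N-i+1},\dots,\xi_N$, and not on $\iota$. Choose $\xi$ uniformly at random, and consider the fictitious run of the method in which the $i$th answer is $T_ix_i$.

In this run $x_i$ is independent of $\xi_1,\dots,\xi_{N-i+1}$. Each of these labels is thus among the $M$ best for $x_i$ at its level with probability $1/M$. Hence, with probability at least $1-N^2/M$, we have $Tx_i=T_ix_i$ for all $i$ and for both values of $\iota$.

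On this event the two true runs, with the same seed, coincide with the fictitious one and return the same estimate. Their errors then add up to at least $(1-N/M)L$. Averaging, we find a pair $(\xi,\iota)$ for which the expected error is at least

$$\frac12\Big(1-\frac{N^2}M\Big)\Big(1-\frac NM\Big)L .$$

Taking $M$ large completes the proof. ∎
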